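# The Exact Worst Case of the Additive Hilbert Space Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Huang, Smola and Fukumizu (2009) track a hidden state through an additive update of its kernel embedding. We determine the worst case of this filter for stationary hidden Markov models and infinite training data, in terms of the maximal correlation $\rho$ between consecutive states. The filter is stable for every model, kernel and ridge parameter when $\rho<\sqrt3/2$, and can be unstable for any larger $\rho$. Below this threshold, with unrestricted features and no ridge, its worst-case error variance is $(1-\rho^2)/(2\sqrt{1-\rho^2}-1)$ times that of ignoring the observations. Both results are sharp even among finite models on which the Bayes filter makes no error. We also find exactly how much ridge, or how long a training window, guarantees stability.

## 1. Introduction

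Conditional embeddings allow a filter to be learned from examples of states and observations. Because exact conditioning is expensive, Song et al. (2009) proposed the update

$$\mu^{t+1}=\mathcal T_1\mu^t+\mathcal T_2\psi(o^{t+1}).$$

Its operators are fitted with the *true* previous state as an input. At test time, the filter's own estimate takes that place. Consistency of the regression says nothing about the effect of this feedback.

We compute the worst-case effect exactly. We also allow a natural repair, in which the regression uses the state $n$ steps back and all $n$ observations since. Models are stationary throughout, and results concern infinite training data unless we say otherwise. Our contributions are the following.

1. We prove that stability is guaranteed, over all kernels and all models with maximal correlation at most $\rho<1$, if and only if
$$4(1-\rho^2+\eta)>\rho^{2n-2},$$
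where $\eta$ is a normalized ridge parameter. We give the exact worst-case growth factor.
2. We give the exact worst-case error for unrestricted features without ridge, at every lag $n$. For arbitrary kernels and ridge, the same upper bound holds up to a factor of 16.
3. We show that the ridgeless bounds are approached by finite models whose state is a function of the last two observations.
4. We show that the original algorithm, with Gaussian kernels, a small fixed ridge and a large sample, diverges on a planar linear system. We also construct rapidly mixing models on which no choice of operators makes its state estimates reliable.

*Table 1. Notation*

| symbol | meaning |
|---|---|
| $\varphi,\mathcal F$ and $\psi,\mathcal H$ | feature map and RKHS for states and for observations |
| $\mathcal C$ | covariance operator of $\varphi(s^t)$, assumed nonzero |
| $n,\ \lambda$ | lag, ridge parameter |
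| $q,\ \theta,\ \eta$ | $1-\rho^2,\quad \rho^{2n-2},\quad \lambda/\lVert\mathcal C\rVert$ |

## 2. Additive Filters in Hilbert Space

**Setting.** Let $(s^t,o^t)_{t\in\mathbb Z}$ be a stationary hidden Markov model on standard Borel spaces. The RKHSs are separable and the features are square integrable. We write $L^2_0$ for the mean-zero square-integrable functions of a state or of an observation. Unsubscripted norms and inner products of functions refer to these spaces. Define

$$Pg(s)=\mathbb E[g(s^{t+1})\mid s^t=s],\qquad Bh(s)=\mathbb E[h(o^t)\mid s^t=s].$$

The *maximal correlation* is the norm of $P$ on $L_0^2$. Except in Theorem 10, we assume $\|P\|\le\rho$ with $0<\rho<1$.

Suppose $W$ depends on the process up to time $t$, and $V$ on the process from time $t+d$ on, with $d\ge1$. By the Markov property their correlation is at most $\rho^d$ in absolute value. In particular,

$$\operatorname{Var}(V+W)\ge(1-\rho)(\operatorname{Var}V+\operatorname{Var}W),\qquad \operatorname{Var}(V+W)\ge q\operatorname{Var}W.\tag{1}$$

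**The filter.** Ridge regression of $\varphi(s^0)$ on the concatenated features of $s^{-n},o^0,\dots,o^{-n+1}$, using centered covariances, gives the recursion

$$\mu^t=\mathcal T_1\mu^{t-n}+\sum_{j=0}^{n-1}\mathcal T_{2,j}\psi(o^{t-j}).\tag{2}$$

The case $n=1$ is the filter of Song et al. Adding the regression intercept would change only the mean of the error, so we measure errors by their variance.

For $g\in\mathcal F$, the functions $f=\mathcal T_1^*g$ and $h_j=\mathcal T_{2,j}^*g$ minimize

$$\operatorname{Var}(e)+\lambda\Big(\|f\|_{\mathcal F}^2+\sum_j\|h_j\|_{\mathcal H}^2\Big),\qquad e=g(s^0)-f(s^{-n})-\sum_jh_j(o^{-j}).\tag{3}$$

This problem makes sense for every $g\in L^2_0$. We center its solution and write $Tg=f$.

Let $\iota:\mathcal F\to L_0^2$ be centering, and let $R$ send $g$ to the minimizer $f\in\mathcal F$. Then $T=\iota R$ and $\mathcal T_1^*=R\iota$, so these operators have the same nonzero spectrum.

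The *ideal filter* solves (3) over all of $L^2_0$ with $\lambda=\eta=0$. Its solution exists and is unique, because repeated use of (1) shows that the map

$$S:(f,h_0,\dots,h_{n-1})\mapsto f(s^{-n})+\sum_jh_j(o^{-j})$$

is bounded below.

**Error.** Start (2) from a deterministic value at time $-nJ$. Telescoping shows that, up to a constant, the error $g(s^0)-\langle g,\mu^0\rangle_{\mathcal F}$ equals

$$\mathcal E_J(g)=\sum_{i<J}e_i+(T^Jg)(s^{-nJ}).\tag{4}$$

Here $e_i$ is the centered residual of (3) for the target $T^ig$, shifted back by $ni$ steps. We use (4) for every $g\in L_0^2$.

**Definition 1** *The* growth factor *of the filter is the spectral radius of $T$, and the filter is* stable *if this is less than 1. Its* risk *is $\sup_{\|g\|=1}\limsup_{J\to\infty}\operatorname{Var}\mathcal E_J(g)$.*

On this scale, an estimator that ignores the observations has risk 1.

## 3. Bounding the Additive Update

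Both upper bounds come from one trade-off between the residual and the weight placed on the past state.

**Lemma 2** *Take any kernels and $\lambda>0$, or the ideal filter. For each $g\in L_0^2$ there is an $x\in[0,\rho^2/(1+\eta)]$ such that*

$$\mathbb Ee^2\le(1-\theta x)\|g\|^2,\qquad \|Tg\|^2\le\frac{\theta x(1-x)}{q+\eta}\|g\|^2.\tag{5}$$

**Proof** Rescaling one function at a time in (3) gives

$$\mathbb E[e\,h_j(o^{-j})]\ge0,\qquad \mathbb E[e\,f(s^{-n})]\ge\eta\|f\|^2,\tag{6}$$

where we used $\operatorname{Var}f\le\|\mathcal C\|\|f\|_{\mathcal F}^2$. Comparison with the zero solution gives $\mathbb Ee^2\le\|g\|^2$. Thus $x=0$ works if $f=0$, and we assume $f\neq0$.

*Step 1: two recursions.* For $0\le j\le n$, write $e=V_j-W_j$ with

$$V_j=g(s^0)-\sum_{i<j}h_i(o^{-i}),\qquad W_j=\sum_{j\le i<n}h_i(o^{-i})+f(s^{-n}).$$

Let $g_j$ and $w_j$ be the conditional expectations of $V_j$ and $W_j$ given $s^{-j}$. Put

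$$p_j=g_j-w_j,\qquad c_j=\langle g_j,p_j\rangle,\qquad D_j=\langle w_j,p_j\rangle .$$

Then $c_j-D_j=\|p_j\|^2$. By (6), $\mathbb Ee^2\le\mathbb E[e\,g(s^0)]=c_0$.

For $j<n$, set $v_j=g_j-Bh_j$. The Markov property gives

$$g_{j+1}=Pv_j,\qquad w_j=Bh_j+P^*w_{j+1},\qquad p_j=v_j-P^*w_{j+1}.$$

Given $s^{-j}$, the variables $V_j$, $o^{-j}$ and $W_{j+1}$ are independent. Hence

$$\mathbb E[e\,h_j(o^{-j})]=\langle p_j,Bh_j\rangle+\|Bh_j\|^2-\|h_j\|^2.$$

Since $B$ is a contraction, (6) implies $\langle p_j,Bh_j\rangle\ge0$. Therefore

$$c_j\ge\langle v_j,p_j\rangle=c_{j+1}+\|v_j\|^2-\|g_{j+1}\|^2\ge c_{j+1}+\frac q{\rho^2}\|g_{j+1}\|^2,\tag{7}$$

$$D_j\ge\langle P^*w_{j+1},p_j\rangle=D_{j+1}+\|w_{j+1}\|^2-\|P^*w_{j+1}\|^2\ge D_{j+1}+q\|w_{j+1}\|^2.\tag{8}$$

*Step 2: initial values.* We have $w_n=f$, and (6) gives $D_n\ge\eta\|f\|^2$. By Cauchy–Schwarz, $\|p_n\|\ge\eta\|f\|$ and $\|g_n\|\ge(1+\eta)\|f\|$. In particular $c_n\ge\eta(1+\eta)\|f\|^2$. Substitution in (7) and (8) yields

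$$D_{n-1}\ge(q+\eta)\|f\|^2=:d_{n-1},\qquad c_{n-1}\ge\frac{1+\eta}{\rho^2}\,d_{n-1}.$$

For every $j<n$ we now have $D_j>0$. Hence $p_j\ne0$ and $c_j>D_j$, and Cauchy–Schwarz gives

$$\|g_j\|^2\ge\frac{c_j^2}{c_j-D_j},\qquad\|w_j\|^2\ge\frac{D_j^2}{c_j-D_j}.\tag{9}$$

*Step 3: comparison.* For $j=n-1,\dots,1$, define $d_{j-1}=d_j+qd_j^2/(c_j-d_j)$. The right side increases with $d_j$ on $(0,c_j)$. Thus (8), (9) and induction give $0<d_j\le D_j$.

Put $x_j=d_j/c_j\in(0,1)$. The definition of $d_{j-1}$, together with (7) and (9), gives

$$d_{j-1}=d_j\,\frac{1-\rho^2x_j}{1-x_j},\qquad c_{j-1}\ge\frac{c_j}{\rho^2}\,\frac{1-\rho^2x_j}{1-x_j}.$$

It follows that $x_{j-1}\le\rho^2x_j$, and so $x_j\ge x_0\rho^{-2j}$. Choose $x=x_0/\theta$. Then $x\le x_{n-1}\le\rho^2/(1+\eta)$.

The function $(1-\rho^2y)/(1-y)$ increases on $(0,1)$, so

$$d_0\ge d_{n-1}\prod_{j=1}^{n-1}\frac{1-x_0\rho^{-2(j-1)}}{1-x_0\rho^{-2j}}=(q+\eta)\|f\|^2\,\frac{1-\theta x}{1-x}.$$

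Finally, (9) gives $c_0\le(1-\theta x)\|g\|^2$, which proves the first inequality in (5). It also gives $d_0=\theta xc_0\le\theta x(1-\theta x)\|g\|^2$, which proves the second. ■

**Stability.** Define

$$r_n(\rho,\eta)=\begin{cases}\rho^n/(1+\eta),&2\rho^2<1+\eta,\\[2pt] \rho^{n-1}\big/\big(2\sqrt{1-\rho^2+\eta}\big),&2\rho^2\ge1+\eta.\end{cases}$$

**Theorem 3** *Every filter in Lemma 2 satisfies $\|T\|\le r_n(\rho,\eta)$. Moreover, $r_n(\rho,\eta)<1$ if and only if $4(q+\eta)>\theta$.*

**Proof** The second bound in (5) is largest at $x=\min\{1/2,\rho^2/(1+\eta)\}$, which gives $r_n$. In the second branch of $r_n$ the equivalence is immediate. In the first branch $r_n<1$. There we also have $q+\eta>\rho^2$ and $q+\eta\ge1-\rho^2$, so $4(q+\eta)>2>\theta$. ■

**Risk.** Put $M_n(\rho)=\infty$ if $4q\le\theta$, and otherwise

$$M_n(\rho)=\frac{q\big(2-\theta+2\sqrt{1-\rho^{2n}}\big)}{4q-\theta}.$$

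For $n=1$ this simplifies to $q/(2\sqrt q-1)$.

**Theorem 4** *The ideal filter has risk at most $M_n(\rho)$. With any kernels and any $\lambda>0$, the risk is at most $16M_n(\rho)$.*

**Proof** Assume $4q>\theta$, and consider the function on $\mathbb R$

$$G(x)=\frac{1-\theta x}{1-\theta x(1-x)/q}.$$

Its denominator is positive, and $G(x)>1$ exactly when $0<x<\rho^2$. For $M>1$, the equation $G(x)=M$ is a quadratic, with a real root exactly when $\theta(M-q)^2\ge4qM(M-1)$. The largest such $M$ is $M_n(\rho)$. Thus

$$M_n(\rho)=\max_{0\le x\le\rho^2}G(x)>1.\tag{10}$$

Write $M=M_n(\rho)$. By (5) and (10), $\mathbb Ee^2+M\|Tg\|^2\le M\|g\|^2$. Summing this over $g,Tg,\dots,T^{J-1}g$ shows that the variances of the terms of (4) add up to at most $M\|g\|^2$.

For the ideal filter, $\mathbb E[e\mid s^{-n}]=0$. By the Markov property, $e$ is then orthogonal to the whole process up to time $-n$. The terms of (4) are therefore orthogonal:

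$$\operatorname{Var}\mathcal E_J(g)=\sum_{i<J}\mathbb Ee_i^2+\|T^Jg\|^2.\tag{11}$$

This proves the first claim.

For other filters, terms of (4) that are $d$ places apart have correlation at most $\rho^{n(d-1)}$. The variance of their sum is thus at most $1+2/(1-\rho^n)$ times the sum of their variances. Since $4q>\theta$, we have $\rho^n\le\min\{\rho,2\rho\sqrt q\}\le\sqrt3/2$, and the factor is below 16. ■

## 4. Attaining the Bounds

**A Gaussian model.** Take $a,b\ge0$ with $a^2+b^2=\rho^2$. The state is $s=(y_0,\dots,y_{n-1},z)$ and the observation is $z$. The dynamics are

$$s^{t+1}=As^t+\xi^{t+1},\qquad As=(\rho y_1,\dots,\rho y_{n-1},ay_0,by_0),\tag{12}$$

with independent noises $\xi^t\sim\mathcal N(0,I-AA^\top)$. The stationary law is $\mathcal N(0,I)$, and $\|A\|=\rho$.

By Mehler's formula (Janson, 1997, Chapter 4), $P$ acts on the Hermite polynomials of degree $d$ as the $d$-th symmetric tensor power of $A^\top$. Hence $P$ is compact and $\|P\|=\rho$.

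**Theorem 5** *For suitable choices of $a$ in (12), the ideal filter attains the growth factor $r_n(\rho,0)$, and attains the risk $M_n(\rho)$. For each $\eta>0$, linear kernels give growth factors arbitrarily close to $r_n(\rho,\eta)$.*

**Proof** Take $g=y_0$. From $\operatorname{Cov}(s^0,s^{-j})=A^j$ we read off three facts:

- The variables $z^t$ are uncorrelated with one another.
- Among all the regressors, the target $y_0^0$ is correlated only with $y_0^{-n}$.
- Among the coordinates of $s^{-n}$, the observation $z^{-n+i}$, for $1\le i\le n$, is correlated only with $y_{i-1}^{-n}$.

The triple $(Y,X,Z)=(y_0^0,y_0^{-n},z^{-n+1})$ is therefore independent of the other regressors. Its covariances are

$$\mathbb EYX=\sqrt\theta\,a,\qquad\mathbb EXZ=b,\qquad\mathbb EYZ=0.$$

The minimizer of $\mathbb E(Y-\zeta X-\beta Z)^2+\eta\zeta^2$ has $\beta=-b\zeta$ and

$$\zeta=\frac{\sqrt\theta\,a}{q+\eta+a^2}.\tag{13}$$

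Put $x=a^2/(q+\eta+a^2)$, which ranges over $[0,\rho^2/(1+\eta)]$. Then $\zeta^2=\theta x(1-x)/(q+\eta)$, so the largest value of $\zeta$ is $r_n(\rho,\eta)$.

Gaussian conditional expectations are linear, so for $\eta=0$ this regression is the ideal one. It has $Tg=\zeta g$ and $\mathbb Ee^2=1-\theta x$. By (11), the risk is at least $(1-\theta x)\sum_{i\ge0}\zeta^{2i}$. If $4q>\theta$, this equals $G(x)$, and (10) applies. Otherwise $x=1/2$ is admissible and makes the sum infinite.

For $\eta>0$, use the kernels $\langle s,s'\rangle$ and $\gamma\,oo'$ with $\lambda=\eta$. Then $\|\mathcal C\|=1$, and the additional penalty $\lambda\beta^2/\gamma$ vanishes as $\gamma\to\infty$. ■

Here $Z$ is a suppressor variable in the sense of Horst (1941). It is uncorrelated with the target but explains much of $X$, and this inflates the coefficient of $X$.

**Approximation.** To transfer the example to other kernels and to finite spaces, we use the normal equations of additive regression (Buja et al., 1989). Write $S^*S=I+\mathcal K$. The diagonal blocks of $\mathcal K$ vanish. Its other blocks are $B^*P^dB$ and $P^dB$ with $d\ge1$, and their adjoints. Put

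$$\mathcal Lg=(P^ng,\ B^*g,\ B^*Pg,\ \dots,\ B^*P^{n-1}g).$$

The centered solution $u=(f,h_0,\dots,h_{n-1})$ of (3) satisfies

$$u=\Lambda(\mathcal Lg-\mathcal Ku).\tag{14}$$

For the ideal filter $\Lambda=I$. For ridge regression, $\Lambda$ is block diagonal with blocks $\iota\iota^*(\iota\iota^*+\lambda)^{-1}$, where $\iota$ is the centering map of the relevant RKHS.

**Lemma 6** *Let $P$ be compact and let $P_i\to P$ in norm. Suppose $B_i\to B$, $B_i^*\to B^*$ and $\Lambda_i=\Lambda_i^*\to I$ strongly. Then the solutions of (14) converge to the ideal solution for each $g$, and $T_i\to T$ in norm. The growth factors converge as well.*

**Proof** We use a standard fact: if $K$ is compact, and $X_i\to X$ and $Y_i^*\to Y^*$ strongly, then $X_iKY_i\to XKY$ in norm.

It gives $\Lambda_i\mathcal K_i\to\mathcal K$ in norm. Since $I+\mathcal K$ is invertible, $Q_i=(I+\Lambda_i\mathcal K_i)^{-1}-I$ converges in norm to a compact operator. We have

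$$u_i=\Lambda_i\mathcal L_ig+Q_i\Lambda_i\mathcal L_ig.$$

Both $\Lambda_i\mathcal L_i$ and its adjoint converge strongly. Thus $u_i$ converges, and $Q_i\Lambda_i\mathcal L_i$ converges in norm. The first component of $\Lambda_i\mathcal L_i$ converges in norm to $P^n$. Hence $T_i\to T$ in norm, and $T$ is compact. The spectral radius is continuous at compact operators. ■

The RKHS of a bounded characteristic kernel is dense in $L^2$ modulo constants (see Fukumizu et al., 2013, Section 2). For such kernels $\Lambda\to I$ strongly as $\lambda\to0$. When $P$ is compact, the ideal filter is therefore their ridgeless limit.

**Models with no uncertainty.** We next add information that the exact filter can use and the additive regression cannot.

**Theorem 7** *Fix $\rho$ and $n$. Consider finite models with maximal correlation at most $\rho$ in which $s^t$ is a function of $(o^{t-1},o^t)$. Over this class, the ideal filter's growth factor has supremum $r_n(\rho,0)$, and its risk has supremum $M_n(\rho)$.*

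**Proof** The upper bounds are Theorems 3 and 4.

*Discretization.* Start from an extremal model (12). Choose increasing finite partitions that generate the Borel sets of the state space and of the observation space. Let $\Pi_i$ and $\Pi_i'$ be the corresponding conditional expectations.

Form the hidden Markov model on cells whose pairs $(s^t,s^{t+1})$ and $(s^t,o^t)$ have the induced laws. Its operators are $P_i=\Pi_iP\Pi_i$ and $B_i=\Pi_iB\Pi_i'$, so $\|P_i\|\le\rho$. Equation (14) with $\Lambda_i=I$ gives its ideal filter, extended by zero off the range of $\Pi_i$.

By Lemma 6, the growth factors converge. So does the expression (11) for the target $\Pi_ig$ and each fixed $J$, since the residual variance is $\|\Pi_ig\|^2-\langle\mathcal L_ig,u_i\rangle$. In particular, every partial sum of residual variances converges. These partial sums bound the risk from below, so finite models approach both suprema.

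*Adding a key.* Take any finite model with states $0,\dots,N-1$, and an odd prime $p>\max\{N^2,\rho^{-2}\}$. Independently of it, run the stationary chain on $\mathbb F_p^2$

$$\kappa^t=N\kappa^{t-1}+(\xi_t,\xi_t^2),$$

where the $\xi_t$ are independent and uniform on $\mathbb F_p$. The new state is $(s^t,\kappa^t)$. The new observation is $(o^t,v^t)$, with $v^t=\kappa^t+(0,s^t)$.

The transition operator of the key permutes the nontrivial characters of $\mathbb F_p^2$ and multiplies them by normalized Gauss sums, of modulus $0$ or $p^{-1/2}$. The product chain therefore has maximal correlation at most $\max\{\rho,p^{-1/2}\}=\rho$.

Two consecutive observations reveal

$$v^t-Nv^{t-1}=(\xi_t,\ \xi_t^2+s^t-Ns^{t-1}).$$

The $N^2$ possible values of $s^t-Ns^{t-1}$ are distinct modulo $p$. So the two observations determine $s^t$, and hence $\kappa^t$.

On the other hand, each single $\kappa^t$ or $v^t$ is uniform and independent of the entire original process. Conditioning on that process turns any additive predictor in the new model into an additive predictor in the old one. For a target $g(s^0)$, this does not increase the squared error. By uniqueness, the ideal regression of $g(s^0)$ is the same in both models. The growth factor and the risk therefore do not decrease. ■

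In these models the exact posterior is a point mass, so the whole risk is due to the additive filter.

## 5. Application: The Learned Filter

**Finite samples.** Take $n=1$, $a=0.3$ and $b=0.9$ in (12). This is a planar system whose transition matrix has spectral radius $0.3$. Train Algorithm 1 of Song et al. on $m$ independent transitions or on one stationary trajectory, with Gaussian kernels of any fixed bandwidths.

**Theorem 8** *For every sufficiently small fixed $\lambda>0$, the following holds almost surely for all large $m$. On an independent test trajectory, the output of their Algorithm 2 satisfies $\mathbb E\|\hat\mu^t\|_{\mathcal F}^2\ge c\,(3/2)^{2t}$ for all $t\ge1$, where $c>0$ depends on the training set.*

**Proof** Equation (13) gives the ideal filter the eigenvalue $30/19>3/2$. By Lemma 6, $\mathcal T_1$ has spectral radius above $3/2$ for small $\lambda$.

By the ergodic theorem, the empirical covariance operators converge almost surely in norm, and hence so does $\hat{\mathcal T}_1$. For large $m$ there is thus a complex $g\neq0$ with $\hat{\mathcal T}_1^*g=\zeta g$ and $|\zeta|>3/2$.

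Put $h=\hat{\mathcal T}_2^*g$. If $h=0$, the normal equations make $\zeta$ an eigenvalue of the empirical regression on the previous state alone. The population version of that regression has the nonzero spectrum of $\iota\iota^*(\iota\iota^*+\lambda)^{-1}P$, whose norm is below 1. So $h\ne0$ for large $m$. As a nonzero finite sum of Gaussian functions, $h$ has positive variance under the observation law.

Now $\langle g,\hat\mu^t\rangle_{\mathcal F}$ is a constant plus $\sum_{j<t}\zeta^jh(o^{t-j})$. Apply (1) to its real and imaginary parts, with $W$ the earliest term. The variance is at least $q|\zeta|^{2t-2}\operatorname{Var}h$. ■

**MAP inference.** Song et al. report the state whose feature is nearest to $\mu^t$. For any kernels, operators, lag and deterministic initialization in (2), this rule has the form

$$\hat s^0=\operatorname*{argmax}_\sigma\Big[a_\sigma+\sum_{j<J}a_{\sigma,j}(o^{-j})\Big].\tag{15}$$

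We break ties in a fixed order. The next result shows that no other training method can make this rule reliable, however small $\rho$ is.

**Theorem 9** *For all $\rho,\delta\in(0,1)$, there is a finite model with maximal correlation at most $\rho$ in which the observation history determines the state almost surely, yet every rule (15) is correct with probability at most $\delta$.*

**Proof** Take a prime $p>\max\{\rho^{-2},1/\delta\}$. The state is $(x,y)\in\mathbb F_p^2$. The $x^t$ are independent and uniform, and $y^{t+1}=y^t+x^tx^{t+1}$. Each observation shows $x^t$, and also shows $y^t$ with probability $\epsilon>0$. Once $y$ has been shown, the state is known forever.

The operator $P$ preserves the orthogonal subspaces $\{f(x)e^{2\pi iby/p}\}$, indexed by $b\in\mathbb F_p$. For $b=0$ it annihilates the mean-zero functions. For $b\neq0$ it has norm $p^{-1/2}$, by Parseval's identity. So $\|P\|\le\rho$.

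Fix an integer $k$. With probability at least $1-2k\epsilon$, none of the last $2k$ observations shows $y$. Condition on this event, on the process up to time $-2k$, and on $x^t$ at even times. The variables $z_i=x^{-2i+1}$ remain independent and uniform, and

$$y^0=y^{-2k}+\sum_{i=1}^k\gamma_iz_i,\qquad\gamma_i=x^{-2i}+x^{-2i+2}.$$

Before the conditioning, the $\gamma_i$ are independent and uniform. By Chebyshev's inequality, at least $k/4$ of them are nonzero, except with probability $4/k$.

Let $I_i$ be the probability that resampling $z_i$ changes $\hat s^0$. If $\gamma_i\ne0$, the estimate computed after resampling equals the original state with probability at most $1/p$. The original estimate is therefore correct with probability at most $1/p+I_i$.

The estimate is determined by fewer than $p^4$ pairwise comparisons. Each comparison $F\in\{0,1\}$ thresholds a sum $\sum_i\alpha_i(z_i)$. Let $z_i^+$ and $z_i^-$ maximize and minimize $\alpha_i$, and put

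$$\chi_i=p\,(\mathbf 1\{z_i=z_i^+\}-\mathbf 1\{z_i=z_i^-\}).$$

By monotonicity, resampling $z_i$ changes $F$ with probability at most $\mathbb E[F\chi_i]$. The $\chi_i$ are orthogonal with $\mathbb E\chi_i^2\le2p$, so $\sum_i\mathbb E[F\chi_i]\le\sqrt{2pk}$. Hence $\sum_iI_i\le p^4\sqrt{2pk}$.

Choosing the best index with $\gamma_i\neq0$ bounds the overall accuracy by

$$\frac1p+4p^4\sqrt{\frac{2p}k}+\frac4k+2k\epsilon.$$

Take $k$ large and then $\epsilon$ small. ■

## 6. Related work

Fukumizu et al. (2013) describe the additive update as a heuristic and replace it with kernel Bayes' rule. Gebhardt et al. (2017) use a kernel Kalman rule instead. We know of no published exact stability threshold or worst-case risk for the additive update. Training on true states is known as teacher forcing (Williams & Zipser, 1989), and Kloss et al. (2021) study the effect of training length on learned filters empirically.

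For linear Gaussian models, the ideal lag-one filter reuses the first gain of a Kalman filter started from zero covariance. It is classical that such finite-horizon gains need not stabilize (Bitmead et al., 1990). Grüne et al. (2010) give tight horizon bounds for nonlinear predictive control under controllability assumptions.

Closest in method are Couthures et al. (2026). They compute exact worst cases of finite-horizon linear quadratic control from its optimality equations and the operator inequalities of Bousselmi et al. (2024). They also show that optimal control can amplify the state of a contractive plant. Lemma 2 uses ingredients of the same kind. Their plant and weights range over separate classes, whereas our weight $I-P^*P$ is tied to the dynamics. We also handle arbitrary kernel restrictions and obtain closed forms at every lag.

Zhao et al. (2026) show that linear recurrences decode nearly deterministic chains with vanishing error under observability conditions. Merrill et al. (2024) and Siems et al. (2026) study limits of linear recurrences for state tracking. Theorem 9 gives an average-case obstruction under rapid mixing, with no restriction on dimension or precision. Its proof adapts the standard influence bound for monotone functions (O'Donnell, 2014).

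## 7. Examples

**Values of the bounds.** Table 2 evaluates our formulas for $\eta=0$. With $\tau=1/(1-\rho)$, the least lag that guarantees stability is asymptotic to $\frac12\tau\log\tau$ as $\rho\to1$.

Alternatively, $\lambda\ge\|\mathcal C\|/4$ guarantees stability for every $\rho<1$. By Theorem 5, the constant $1/4$ cannot be lowered at any fixed lag.

*Table 2. Exact worst cases of the ideal filter*

| $\rho$ | 0.5 | 0.8 | 0.85 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| growth factor, $n=1$ | 0.50 | 0.83 | 0.95 | 1.15 | 3.54 |
| risk, $n=1$ | 1.02 | 1.80 | 5.18 | $\infty$ | $\infty$ |
| least lag guaranteeing stability | 1 | 1 | 1 | 3 | 127 |

**Ergodicity alone.** Without the assumption $\|P\|<1$, no lag need suffice, even when the training error is zero. The mechanism resembles the unstable inversion of a moving average (Fernández-Villaverde et al., 2007).

**Theorem 10** *For $N=4r$, there is an irreducible aperiodic model with $N$ states such that, at every lag $n$, the ideal regression is unique, has zero residual, and has growth factor at least $(N/4)^n$. Conversely, in any $N$-state model where the ideal lag-one regression is unique, its growth factor is at most $N-1$.*

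**Proof** Let the states be $1,\dots,4r$, and let $o=\lceil s/2\rceil$. Define a permutation $\sigma$ of $\{1,\dots,2r\}$ by

$$\sigma(i)=r+i-1\ \ (1\le i\le r),\qquad\sigma(r+i)=i\ \ (1\le i<r),\qquad\sigma(2r)=2r.$$

Put $\ell(2i)=0$ and $\ell(2i-1)=\sigma(i)$. From $s$, move uniformly to a state $s'$ with $\lfloor s'/2\rfloor=\ell(s)$.

The odd states $2i-1$ can be visited in the order $i=1,r+1,2,r+2,\dots,r,2r$. Each even state follows some odd state and leads to state 1. There are cycles of lengths 2 and 3. The chain is thus irreducible and aperiodic.

Given $g$, let $\delta_i=g(2i)-g(2i-1)$ and $F(j)=\sum_{i\le j}\delta_i$. Then $g(s)-F(\lfloor s/2\rfloor)$ is a function $h$ of $\lceil s/2\rceil$, so

$$g(s^{t+1})=F(\ell(s^t))+h(o^{t+1}).$$

Iterating this identity gives an exact fit at every lag.

For uniqueness, suppose $f(s^{-n})+\sum_jh_j(o^{-j})$ is constant. When $\ell(s^{-1})=j$ with $1\le j<2r$, both observations $j$ and $j+1$ can follow. Hence $h_0$ is constant, and by induction so are the other functions.

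It follows that the lag-$n$ operator is the $n$-th power of $g\mapsto F\circ\ell$. This map sends $\delta_i$ to $-\sum_{j\le\sigma(i)}\delta_j$. Up to sign, that is a nonnegative matrix with an $r\times r$ principal block of ones. Its spectral radius is at least $r$.

For the converse, let $f=Tg$. Consider a gap of size $\Delta$ between consecutive values of $f$, and let $U$ indicate that $f(s^{-1})$ lies above the gap. The normal equations give

$$\mathbb E\operatorname{Cov}(f(s^{-1}),U\mid o^0)=\mathbb E\operatorname{Cov}(g(s^0),U\mid o^0).$$

Put $v=\mathbb E\operatorname{Var}(U\mid o^0)$, which is positive by uniqueness. The left side is at least $\Delta v$, and the right side is at most $(\max g-\min g)\,v$. There are at most $N-1$ gaps, so $T$ enlarges the range of a function by a factor of at most $N-1$. ■

## 8. Conclusion

For stationary models and infinite data, the maximal correlation, the lag and the normalized ridge determine the exact worst-case growth of the additive filter. For the ideal filter we also obtained the exact worst-case risk, which exceeds that of ignoring the observations at every $\rho>0$. Two questions remain open: the best constant in place of 16 for general kernels, and the sample size needed for the learned filter to inherit stability.
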